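\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\C{\mathcal{C}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\title{The number of binary solutions of the beltway problem over $\O(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beltway problem over $\O(n)$ asks for a sparse signal on $\R^n$, up to an orthogonal transformation, given its second moment. We study the largest possible number of solutions for binary signals with $k$ points, making no assumption on the support. Trilateration bounds this number by $k^{O(k)}$ in every fixed dimension. We prove that for $n\le 3$, which includes the case relevant to cryo-electron microscopy, it is at most $(\log k)^{Ck}=k^{o(k)}$. The same bound holds for the number of non-congruent planar sets with a given multiset of distances. In contrast, the maximum is $k^{\Theta(k)}$ over $\O(n)$ for $n\ge5$, and for distance multisets in $\R^n$ for $n\ge3$. The case of $\O(4)$ remains open. The proof uses the Guth--Katz theorem on distinct distances, and our bound in turn implies the distinct distances estimate up to a power of the logarithm.
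\end{abstract}

\section{Introduction}

The unordered distances between $k$ points on a circle need not determine the points up to rotation and reflection. The beltway problem asks for all configurations with the given distances, and such configurations are called \emph{homometric}. Lemke, Skiena and Smith~\cite{SSL,LSS} studied how many non-equivalent homometric sets there can be, on the line, on the circle and in higher dimensions. On the circle they placed the maximum between $\exp(2^{\log k/\log\log k})$ and $\frac12k^{k-2}$.

Bendory, Edidin and Mickelin~\cite{BEM} extended the problem from the circle to the group $\O(n)$. The unknown is a finitely supported signal on $\R^n$, and the data is its second moment over $\O(n)$. For a binary signal on a sphere, the data is the multiset of pairwise distances.

\paragraph{Existing results}
The main theorem of~\cite{BEM} bounds the number of solutions when the support is \emph{collision-free}, meaning that no two pairs of support points are orthogonally equivalent. On a single sphere the bound is $\binom k2!/k!$. The same paper conjectured that a generic set of $k>n$ points on $S^{n-1}$ is the only solution of its problem, and Edidin and Suresh proved this~\cite{ES}. Generic uniqueness in Euclidean space is due to Boutin and Kemper~\cite{BK}; see also~\cite{GTT}.

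\paragraph{Supports with collisions}
These results do not apply when many distances coincide, as they do in symmetric or lattice-like structures. For such supports one can still locate each point from its distances to a few base points. This gives the bound $k^{O(k)}$ in each fixed dimension, which has the same shape as the upper bound of~\cite{SSL} on the circle. We know of no published bound of the form $k^{o(k)}$ on the sphere or in the plane. A bound $k^{O(k)}$ allows the ambiguity to be as large as an arbitrary permutation of the points. The question addressed here is whether this really happens.

\paragraph{Main contributions}
The answer depends on the dimension. Theorem~\ref{thm:main} shows that over $\O(3)$ every second moment has at most $(\log k)^{Ck}$ binary solutions, and that the same holds for distance multisets in the plane. A pigeonhole argument gives $k^{\Theta(k)}$ solutions over $\O(n)$ for $n\ge5$, and for distance multisets in $\R^n$ for $n\ge3$. So the question is settled for every Euclidean space and for every orthogonal group except $\O(4)$.

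Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves the upper bound. Section~\ref{sec:lower} contains the lower bounds, including an improvement for even $k$ of the lower bound of~\cite{SSL} on the circle. Our upper bound is a counting statement and does not come with a reconstruction algorithm.

\section{The beltway problem over orthogonal groups}\label{sec:problem}

\subsection{Problem formulation}
A \emph{binary signal with $k$ points} is a measure $x=\sum_{t\in X}\delta_t$, where $X\subset\R^n$ has $k$ elements. Its second moment is the measure
\[
m_2(x)=\int_{\O(n)}(g\cdot x)\otimes(g\cdot x)\,dg
\]
on $(\R^n)^2$. Each pair $(t,t')\in X^2$ contributes the invariant probability measure on its orbit, and distinct orbits are disjoint. Hence knowing $m_2(x)$ is the same as knowing the multiset
\begin{equation}\label{eq:triples}
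\big\{(\|t\|,\|t'\|,t\cdot t'):(t,t')\in X^2\big\},
\end{equation}
whether or not there are collisions.

\begin{definition}
Let $B_n(k)$ be the largest number of $\O(n)$-orbits of binary signals with $k$ points that share a second moment. Let $E_n(k)$ be the largest number of pairwise non-congruent $k$-subsets of $\R^n$ that share a multiset of distances.
\end{definition}

Both quantities are non-decreasing in $n$.

\subsection{Motivation: Cryo-electron microscopy}
When viewing directions are uniformly distributed, the second moment of cryo-electron microscopy images gives the second moment of the molecule over $\O(3)$~\cite{Kam}. For a molecule modeled by point masses, this determines the molecule under suitable assumptions, which include that the atoms have distinct distances from the origin~\cite{BKKMS}. For identical atoms in arbitrary position, $\log_2B_3(k)$ is the number of additional bits needed in the worst case. We show that $O(\log\log k)$ bits per atom always suffice.

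\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge3$,
\[
B_3(k)\le(\log k)^{Ck}\qquad\text{and}\qquad E_2(k)\le(\log k)^{Ck}.
\]
\end{theorem}

Together with Proposition~\ref{prop:high}, this gives the following dichotomy.

\begin{corollary}
Fix $n$ and let $k\to\infty$. Then $B_n(k)=k^{o(k)}$ for $n\le3$, and $B_n(k)=k^{\Theta(k)}$ for $n\ge5$. Likewise, $E_n(k)=k^{o(k)}$ for $n\le2$, and $E_n(k)=k^{\Theta(k)}$ for $n\ge3$.
\end{corollary}

The proof uses only two properties of the distance function. Let $\Omega$ be a finite set and let $c$ be a symmetric function on $\Omega\times\Omega$, whose values we call \emph{colors}. For $u,v\in\R^\Omega$, define a vector indexed by colors by
\[
\Phi(u,v)(d)=\sum_{(a,b):\ c(a,b)=d}u(a)v(b).
\]
We identify sets with their indicator functions. Thus $\Phi(X,X)$ is the histogram of colors of ordered pairs in $X$, and $\Phi(\delta_y,X)$ is the histogram of colors seen from $y$. Unmarked norms and inner products are Euclidean.

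\begin{definition}
The coloring $c$ is \emph{$C_0$-admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $\|\Phi(V,V)\|^2\le C_0|V|^3\log(2|V|)$ for every non-empty $V\subset\Omega$.
\item[(A2)] For each $a\in\Omega$ there is $a^-\in\Omega$ such that, for every $a'\notin\{a,a^-\}$, the map $y\mapsto(c(y,a),c(y,a'))$ is at most two-to-one.
\end{enumerate}
\end{definition}

Distance satisfies (A2) on every finite subset of $\R^2$ or $S^2$. On the sphere, $a^-$ is the antipode of $a$ if that lies in $\Omega$. In all other cases $a^-=a$. Property (A1) follows from the next theorem, since distance zero contributes only $|V|^2$.

\begin{theorem}[Guth--Katz~\cite{GK}; for the sphere, Tao~\cite{Tao} and Rudnev--Selig~\cite{RS}]\label{thm:GK}
A set of $N\ge2$ points in $\R^2$ or $S^2$ contains $O(N^3\log N)$ quadruples $(a,b,a',b')$ with $\|a-b\|=\|a'-b'\|\ne0$.
\end{theorem}

We deduce Theorem~\ref{thm:main} from the following statement.

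\begin{theorem}\label{thm:abstract}
Let $c$ be a $C_0$-admissible coloring on a set $\Omega$ with $|\Omega|\le k^6$, where $k\ge3$. For every $R$, at most $(\log k)^{Ck}$ subsets $X\subset\Omega$ of size $k$ satisfy $\Phi(X,X)=R$. Here $C$ depends only on $C_0$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:abstract}}\label{sec:reduction}

Take one set from each $\O(3)$-orbit with a given second moment. Choose in each set an ordered basis of its span. There are $k^{O(1)}$ possible Gram matrices for this basis. At the cost of a factor $k^{O(1)}$, we keep only the sets with one Gram matrix and move them so that their bases coincide. A point of the span is determined by at most three inner products with the basis, and each has at most $k^2$ possible values. So all remaining sets lie in a set $\Omega$ with $|\Omega|\le k^6$. The same argument, with affine bases and distances, works in the plane. Theorems~\ref{thm:GK} and~\ref{thm:abstract} now give the bound for $E_2(k)$, and the bound for signals supported on one sphere about the origin.

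For a general signal, write $X_p$ for the part of $X$ on the sphere of radius $p>0$. The sizes $k_p=|X_p|$ are known, and so is whether $0\in X$. Put $s=\lceil k^{1/5}\rceil$.

If $k_p\ge s$, the one-sphere case gives at most $(\log k)^{Ck_p}$ possible orbits for $X_p$. Each orbit has at most $|\Omega|^3$ members inside $\Omega$. There are at most $k^{4/5}$ such radii, so together they allow $(\log k)^{Ck}e^{o(k)}$ possibilities.

For radii with $0<k_p<s$, consider the tensors $M_j(p)=\sum_{t\in X_p}t^{\otimes j}\in\Sym^j\R^3$ for $0\le j\le2s$. These determine $X_p$, because polynomials of degree at most $2s$ interpolate every function on $2s$ points. The inner products
\[
\ip{M_j(p)}{M_j(p')}=\sum_{t\in X_p,\ t'\in X_{p'}}(t\cdot t')^j
\]
are known from~\eqref{eq:triples}. So for each $j$ the data single out $O(s^2)$ of these radii whose tensors span the others, and the data also give the coefficients. Hence all the small sets $X_p$ are determined by $O(s^3)$ of them. This leaves $|\Omega|^{O(s^4)}=e^{o(k)}$ possibilities. \qed

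\subsection{Outline and conventions}

Call $Y$ a \emph{container} for a family of sets if it contains every member. We shrink the container repeatedly, keeping a large subfamily each time, until its size is $k(\log k)^{O(1)}$.

Expand the equation $\Phi(X,X)=R$ about the mean of a random solution. The linear term lies in a space of dimension at most $|Y|$. If $Y$ has many more than $|Y|$ colors, we can project this term away. A small random sample of $X$ then gives a test for the remaining points of $X$, and the container shrinks. Property (A1) provides only about $|Y|/\log|Y|$ colors, which is slightly too few. We make up the difference by thinning $\Omega$ at random, once, at the start.

Several ingredients are borrowed. Encoding containers by small subsets is the method of~\cite{BMS,ST}. In Lemma~\ref{lem:measure}, the maximization over common subsets is the device used to obtain spread families in~\cite{ALWZ}, and inequality~\eqref{eq:EI} is the entropic independence of~\cite{AJKPV}. Part (e) of that lemma is a version of the pinning lemma~\cite{RT}.

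Throughout this section,
\[
\ell=\log k,\qquad\eta=\ell^{-A},\qquad\Lambda=\eta^{-2},
\]
where $A\ge1$ is a large absolute constant, chosen in Section~\ref{sec:shrink}. We may assume that $k$ is large in terms of $A$ and $C_0$. We write $\alpha\lesssim\beta$ if $\alpha\le\ell^{C}\beta$ for an absolute constant $C$ that \emph{does not depend on $A$}.

A \emph{$\rho$-sample} of a set $X$ is the function $\xi=\rho^{-1}1_S$, where $S$ contains each point of $X$ independently with probability $\rho$. Its \emph{noise} $\zeta=\xi-X$ is supported on $X$. There its coordinates are independent, centered, bounded by $\rho^{-1}$, and of variance $\rho^{-1}-1$. For two independent samples and any vector $u$,
\begin{equation}\label{eq:var}
\E\ip{u}{\Phi(\zeta_1,\zeta_2)}^2\le\rho^{-2}\sum_d\Phi(X,X)(d)\,u(d)^2,\qquad
\E\|\Phi(\zeta_1,\zeta_2)\|^2\le\rho^{-2}|X|^2.
\end{equation}

For $X\subset\Omega$ and a set $U$ of colors, put $\kappa(y,b)=\#\{a\in X:c(y,a)=c(b,a)\in U\}$. For every $V\subset\Omega$,
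\begin{equation}\label{eq:bisector}
\sum_{y,b\in V}\kappa(y,b)^2\le2|V||X|^2+2\sum_{y,b\in V}\kappa(y,b).
\end{equation}
Indeed, the left side counts quadruples $(y,b,a,a')$. If $a'\notin\{a,a^-\}$, then (A2) leaves at most two choices of $b$ for each $(y,a,a')$. The last term bounds the number of other quadruples.

\subsection{Thinning the ground set}

Call a set $Y$ of size $N$ \emph{dense} if at least $\eta N^2$ ordered pairs in $Y$ have a color $d$ with $\Phi(Y,Y)(d)\ge\eta N$.

\begin{lemma}\label{lem:thin}
Let $\C$ be a non-empty family of $k$-subsets of $\Omega$, and let $q=\eta^4\ell^{-3}$. There is a set $\Omega'\subset\Omega$ that contains at least $\frac12q^k|\C|$ members of $\C$ and has no dense subset of size at least $\Lambda k$.
\end{lemma}

\begin{proof}
Fix $N\ge\Lambda k$ and put $M=\lceil\ell^2\eta^{-3}N\rceil$. We first construct $\exp(O(\ell N^{3/4}))$ sets $Z$ of size at most $M$, such that every dense $Y$ of size $N$ has at least $\eta N/20$ points in one of them.

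Let $Y$ be dense, and let $\xi_1,\xi_2,\xi_3$ be independent $N^{-1/4}$-samples of $Y$. Apply~\eqref{eq:bisector} with $V=X=Y$ and with all colors. It gives $\sum\kappa^2\le4N^3$, so by Cauchy--Schwarz
\[
\sum_{a\in Y}\|\Phi(\delta_a,Y)\|^2=\sum_{y,b\in Y}\kappa(y,b)\le2N^{5/2}.
\]
With~\eqref{eq:var}, this shows that the error $r=\Phi(\xi_1,\xi_2)-\Phi(Y,Y)$ satisfies $\E\|r\|^2\le5N^{11/4}$.

Let $\Gamma=\{d:\Phi(\xi_1,\xi_2)(d)\ge\eta N/2\}$, and call two points \emph{neighbors} if their color is in $\Gamma$. By the inequalities of Markov and Hoeffding, we can fix the samples so that:
\begin{itemize}
\item each has at most $2N^{3/4}$ points;
\item $\|r\|^2\le50N^{11/4}$;
\item for every $y\in\Omega$, the $\xi_3$-weight of its neighbors is within $\eta N/20$ of its number of neighbors in $Y$.
\end{itemize}
Then $|\Gamma|\le8N/\eta$. A color $d\notin\Gamma$ with $\Phi(Y,Y)(d)\ge\eta N$ has $|r(d)|\ge\Phi(Y,Y)(d)/2$. Such colors therefore account for at most $4\|r\|^2/(\eta N)\le\eta N^2/2$ pairs. So $Y$ contains at least $\eta N^2/2$ ordered pairs of neighbors.

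Let $Z_1$ be the set of points whose neighbors have $\xi_3$-weight at least $\eta N/5$. At least $\eta N/4$ points of $Y$ have at least $\eta N/4$ neighbors in $Y$, and these lie in $Z_1$. If $|Z_1|\le M$, put $Z=Z_1$.

Otherwise, let $Z_2$ consist of the first $M$ points of $Z_1$ in a fixed order on $\Omega$. Let $Z$ be the set of points with at least $\eta M/20$ neighbors in $Z_2$. Each point of $Z_2$ has at least $\eta N/10$ neighbors in $Y$, so double counting gives $|Y\cap Z|\ge\eta N/20$. If $|Z|\ge M$, apply Cauchy--Schwarz and (A1) to the union of $Z_2$ with $M$ points of $Z$. This gives
\[
(\eta M^2/20)^2=O(|\Gamma|\,C_0M^3\ell),
\]
so $M=O(C_0\ell\eta^{-3}N)$, which is false. Hence $|Z|\le M$. In both cases $Z$ is determined by $N$ and the three samples, which completes the construction.

Now let $\Omega'$ contain each point of $\Omega$ independently with probability $q$, and put $m=\lceil\eta N/20\rceil$. For each $Z$,
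\[
\PP(|\Omega'\cap Z|\ge m)\le(eMq/m)^m\le e^{-m}.
\]
Summing over $Z$ and $N$, the probability that $\Omega'$ has a dense subset of size at least $\Lambda k$ is at most $\exp(-k/(40\eta))\le q^k/2$. The expected fraction of $\C$ inside $\Omega'$ is $q^k$. The lemma follows.
\end{proof}

\subsection{Two probabilistic lemmas}

We measure a non-empty family $\C$ by
\[
\Psi(\C)=\log|\C|+\Big|\bigcap_{X\in\C}X\Big|\log\Lambda .
\]
Write $H$ for Shannon entropy. For non-negative vectors with equal sums, put $D(\alpha\|\beta)=\sum\alpha\log(\alpha/\beta)$.

\begin{lemma}\label{lem:measure}
Every non-empty family $\C$ of $k$-subsets of $\Omega$ carries a probability measure $\nu$ with the following properties. Here $X$ has law $\nu$, mean $\mu\in[0,1]^\Omega$ and covariance matrix $\Sigma$.
\begin{enumerate}
\item[(a)] If $\C'\subset\supp\nu$ and $\nu(\C')\ge1/2$, then $\Psi(\C')\ge\Psi(\C)-6k/\ell^2$.
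\item[(b)] For each $a$, either $\mu(a)=1$ or $\mu(a)\le1/\Lambda$.
\item[(c)] For $f\in\R^\Omega$ put $\|f\|_*=(\sum_a\mu(a)f(a)^2)^{1/2}+\|f\|_\infty$. For all $s>0$,
\[
\PP\big(|\ip{f}{X-\mu}|>s\ell^3\|f\|_*\big)\le6e^{-s}.
\]
\item[(d)] Let $\Xi$ be a finite random variable defined jointly with $X$, and let $L\subset\Omega$ be a function of $\Xi$. Then $\E|X\cap L|\le2\,\E\mu(L)+\ell^3H(\Xi)$.
\item[(e)] With $\Sigma^-_{aa'}=\max(-\Sigma_{aa'},0)$,
\[
\sum_{a,a'\in\supp\mu}\frac{(\Sigma^-_{aa'})^2}{\mu(a)\mu(a')}\le10\ell^4k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\ell^{-3}$. Choose a set $F$, and a probability measure $\nu$ on the members of $\C$ that contain $F$, to maximize
\[
\mathcal F(F,\nu)=H(\nu)+\theta\sum_a\mu(a)\log\mu(a)+|F|\log\Lambda .
\]
Varying $\nu$ on its support shows that $\log\nu(X)=\theta\sum_{a\in X}\log\mu(a)-\gamma$ there, for a constant $\gamma$. So every probability measure $\nu'$ on $\supp\nu$, with mean $\mu'$, satisfies
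\begin{equation}\label{eq:F}
\mathcal F(F,\nu')=\gamma+|F|\log\Lambda-D(\nu'\|\nu)+\theta D(\mu'\|\mu).
\end{equation}
By maximality,
\begin{equation}\label{eq:EI}
\theta D(\mu'\|\mu)\le D(\nu'\|\nu).
\end{equation}
We also use that the mean of any random $k$-subset of $\Omega$ satisfies $\sum\mu\log(1/\mu)\le k\log(|\Omega|/k)\le5k\ell$.

(a) Comparison with the uniform measure on $\C$ gives $\gamma+|F|\log\Lambda\ge\Psi(\C)-5k/\ell^2$. Since $\nu(X)\le e^{-\gamma}$, we have $|\C'|\ge e^\gamma/2$. All members of $\C'$ contain $F$.

(b) Let $a\notin F$ with $\mu(a)>0$, and let $\nu^a$ be $\nu$ conditioned on $a\in X$, with mean $\mu^a$. Then $D(\nu^a\|\nu)=\log(1/\mu(a))$. By~\eqref{eq:F}, $\mathcal F(F\cup\{a\},\nu^a)\ge\mathcal F(F,\nu)+\log(\Lambda\mu(a))$, so $\mu(a)\le1/\Lambda$.

(c) The inequality $xf\le x\log(x/m)-x+me^f$ gives
\begin{equation}\label{eq:young}
\ip{f}{\mu'}\le D(\mu'\|\mu)+\sum_a\mu(a)(e^{f(a)}-1).
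\end{equation}
If $\|f\|_*\le1$, the Gibbs variational principle, \eqref{eq:EI} and~\eqref{eq:young} give
\[
\log\E e^{\theta\ip{f}{X-\mu}}=\max_{\nu'}\big[\theta\ip{f}{\mu'-\mu}-D(\nu'\|\nu)\big]\le\theta\sum_a\mu(a)\big(e^{f(a)}-1-f(a)\big)\le1 .
\]
Apply Markov's inequality to $\pm f$ and rescale.

(d) Apply~\eqref{eq:young} with $f=1_L$, and then~\eqref{eq:EI}, to the law $\nu'$ of $X$ given $\Xi$. The average of $D(\nu'\|\nu)$ is the mutual information of $X$ and $\Xi$, which is at most $H(\Xi)$.

(e) We have $\Sigma_{aa'}=\mu(a)(\mu^a(a')-\mu(a'))$. Also, $x\log(x/m)-x+m$ is non-negative, and is at least $(m-x)^2/(2m)$ for $0\le x\le m$. So the sum in (e) is at most
\[
2\sum_a\mu(a)D(\mu^a\|\mu)\le2\theta^{-1}\sum_a\mu(a)\log(1/\mu(a))\le10\ell^4k.\qedhere
\]
\end{proof}

The second lemma describes a linear form in the noise that is almost always small.

\begin{lemma}\label{lem:smallball}
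Let $S=\sum_ig_i(\varepsilon_i/\rho-1)$ be a finite sum, where the $\varepsilon_i$ are independent Bernoulli variables with mean $\rho\le1/4$. Suppose that $\Delta>0$ and $\PP(|S|>\Delta)\le1/200$. Then $I=\{i:|g_i|>2\rho\Delta\}$ satisfies $|I|\le1/(2\rho)$ and $|\sum_{i\in I}g_i|\le2\Delta$.
\end{lemma}

\begin{proof}
Suppose that $I$ has a subset $I'$ of size $m=\lfloor1/(2\rho)\rfloor$. With probability at least $0.49$, we have $|S|\le\Delta$ and $\varepsilon$ vanishes on $I'$. In such an outcome, switching on one coordinate in $I'$ makes $|S|>\Delta$ and multiplies the probability by at least $\rho$. The outcomes obtained are all distinct. Hence $\PP(|S|>\Delta)\ge0.49\,m\rho>1/200$, a contradiction.

So $|I|\le1/(2\rho)$, and $\varepsilon$ vanishes on $I$ with probability at least $1/2$. Put $g=\sum_{i\in I}g_i$, and let $S'$ be the part of $S$ with $i\notin I$. By independence, $\PP(|S'-g|>\Delta)\le1/100$.

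Suppose that $|g|>2\Delta$, and put $v=\E(S'-g)^2=g^2+\E S'^2$. The terms of $S'$ are bounded by $|g|$, so $\E S'^4\le3(\E S'^2)^2+g^2\E S'^2\le3v^2$. Thus $\E(S'-g)^4\le32v^2$. The Paley--Zygmund inequality gives $\PP(|S'-g|>\sqrt v/2)\ge9/512>1/100$. This is a contradiction, since $\sqrt v/2>\Delta$.
\end{proof}

\subsection{Shrinking a container}\label{sec:shrink}

\begin{proposition}\label{prop:shrink}
The following holds if $A$ is a sufficiently large absolute constant. Let $Y\subset\Omega$ have size $N\ge\Lambda k$ and not be dense. Let $\C$ be a non-empty family of $k$-subsets $X\subset Y$ with $\Phi(X,X)=R$. Then some subfamily $\C'$ with $\Psi(\C')\ge\Psi(\C)-k/\ell$ has a container $Y'\subset Y$ of size at most $3N/4$.
\end{proposition}

\begin{proof}
The proof uses $\lesssim$ finitely many times, with exponents independent of $A$. We choose $A$ so that every quantity shown below to be $\lesssim\eta^{1/8}$ is at most $\ell^{-7}$.

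\medskip\noindent\emph{Step 1: Rare colors.}
Put
\[
\lambda=\eta^{1/2}k^2/N\le\eta^2k,\qquad U=\{d:\Phi(Y,Y)(d)<\eta N\text{ and }R(d)\le\lambda\}.
\]
At most $k^2/\lambda=\eta^{-1/2}N$ colors have $R(d)>\lambda$. Since $Y$ is not dense,
\begin{equation}\label{eq:outside}
\#\{(y,a)\in Y^2:c(y,a)\notin U\}\le2\eta^{1/2}N^2 .
\end{equation}
From now on $R$ and all vectors $\Phi(\cdot,\cdot)$ are restricted to $U$. A vector in $\R^U$ is taken to be zero at other colors.

\medskip\noindent\emph{Step 2: Fixing one sample.}
For $X\in\C$ and $y,b\in Y$, let $\kappa(y,b)$ be as in~\eqref{eq:bisector}, and put
\[
J(y,b)=\ip{\Phi(\delta_y,X)}{\Phi(\delta_b,X)}\ge\kappa(y,b).
\]
Let $\xi_0$ be an $\ell^{-3}$-sample of $X$, with noise $\zeta_0$. Put $\sigma^2=\ell^3-1$ and $w_y=\Phi(\delta_y,X-\xi_0)$. Then $\ip{w_y}{w_b}$ is a quadratic form in $\zeta_0$. Its matrix has entries $1[c(y,a)=c(b,a')\in U]$ for $a,a'\in X$, trace $\kappa(y,b)$, and squared Frobenius norm $J(y,b)$.

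We use the Hanson--Wright inequality~\cite{RV} in the following form. If $\zeta$ has independent centered coordinates bounded by $\beta$, then for every matrix $K$ and every $s\ge1$,
\[
\PP\big(|\zeta^TK\zeta-\E\zeta^TK\zeta|>C\beta^2s\|K\|_F\big)\le2e^{-s}.
\]
Taking $s=13\ell$, we see that each $X$ has a sample $\xi_0$ with at most $2k/\ell^3$ points such that
\begin{equation}\label{eq:HW}
|\ip{w_y}{w_b}-\sigma^2\kappa(y,b)|\le\ell^8J(y,b)^{1/2}\qquad\text{for all }y,b\in Y.
\end{equation}
The number of subsets of $\Omega$ with at most $2k/\ell^3$ points is at most $\exp(13k/\ell^2)$. So a single $\xi_0$ satisfies~\eqref{eq:HW} for all members of a subfamily $\C_1$ with $\Psi(\C_1)\ge\Psi(\C)-13k/\ell^2$. We fix this $\xi_0$.

For $X\in\C_1$, inequality~\eqref{eq:HW} gives $\|w_y\|^2\lesssim k$. The sum $\sum_{y,b\in V}J(y,b)=\|\Phi(V,X)\|^2$ is at most $\lambda k^2$ for $V=X$, and at most $\eta N^2k$ for $V=Y$. Combining~\eqref{eq:HW} with~\eqref{eq:bisector} and $k\le\eta N$, we get
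\begin{equation}\label{eq:gram}
\sum_{y,b\in X}\ip{w_y}{w_b}^2\lesssim k^3,\qquad\sum_{y,b\in Y}\ip{w_y}{w_b}^2\lesssim\eta N^2k .
\end{equation}

\medskip\noindent\emph{Step 3: The mass of unlikely points.}
Apply Lemma~\ref{lem:measure} to $\C_1$, and let $X$ have law $\nu$. Put
\[
Y_0=\{y\in Y:\mu(y)\le2k/N\},\qquad z=\mu(Y_0).
\]
Then $|Y\setminus Y_0|\le N/2$. Suppose that $z\le k/\ell^3$. With probability at least $1/2$ we have $|X\cap Y_0|\le2k/\ell^3$. Among such members of $\supp\nu$, keep those with the most common intersection $X\cap Y_0$. They have a container of size at most $N/2+k\le3N/4$. By Lemma~\ref{lem:measure}(a), the total loss in $\Psi$ is at most $32k/\ell^2$, and we are done.

For the rest of the proof we assume that $z>k/\ell^3$ and derive a contradiction.

\medskip\noindent\emph{Step 4: Two estimates for centered histograms.}
Put $\bar w_y=\E w_y$ and
\[
u_y=w_y-\bar w_y=\Phi(\delta_y,X-\mu),\qquad\bar G(y,b)=\E\ip{u_y}{u_b}.
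\]
Both $\|\bar w_y\|^2$ and $\|u_y\|^2$ are $\lesssim k$. A point $y\in\supp\mu$ lies in some $X'\in\C_1$, and then $\Phi(\delta_y,X')\le R\le\lambda$. By Step 2, $\|\Phi(\delta_y,X-X')\|\lesssim\sqrt k$ for all $X\in\C_1$. Hence
\begin{equation}\label{eq:degree}
\Phi(\delta_y,X)(d)\le\eta^{1/2}k\quad\text{and}\quad\Phi(\delta_y,\mu)(d)\le\eta^{1/2}k\qquad(y\in\supp\mu,\ d\in U).
\end{equation}

We claim that, with probability at least $1-1/k$,
\begin{equation}\label{eq:conc}
|\ip{u_y}{u_b}-\bar G(y,b)|\lesssim\eta^{1/4}k\qquad\text{for all }y,b\in\supp\mu .
\end{equation}
Indeed, $J(y,b)\le\eta^{1/2}k^2$ by~\eqref{eq:degree}. Expand $\ip{w_y-\bar w_y}{w_b-\bar w_b}$ and use~\eqref{eq:HW}. Up to an error $\lesssim\eta^{1/4}k$, the result is a constant plus $\ip fX$, where
\[
f(a)=\sigma^2\,1[c(y,a)=c(b,a)\in U]-\bar w_b(c(y,a))-\bar w_y(c(b,a)).
\]
By~\eqref{eq:degree}, $\|f\|_*\lesssim\eta^{1/4}k$. Lemma~\ref{lem:measure}(c) with $s=\ell^2$ and a union bound give~\eqref{eq:conc}.

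Next, let $Q$ be the orthogonal projection of $\R^U$ onto the span of the vectors $\Phi(\delta_y,\mu)$ and $\Phi(\delta_y,\xi_0)$ for $y\in Y$. Let $P$ be the complementary projection. These do not depend on $X$, the rank of $Q$ is at most $2N$, and
\begin{equation}\label{eq:P}
P\Phi(\delta_y,X)=Pw_y=Pu_y .
\end{equation}
We claim that
\begin{equation}\label{eq:Q}
\E\sum_{y\in X}\|Qu_y\|^2\lesssim\eta^{1/2}k^2 .
\end{equation}
For any fixed $f$, Lemma~\ref{lem:measure}(c) gives
\[
\E\big[X(y)\ip f{X-\mu}^2\big]\lesssim(\mu(y)+k^{-10})\|f\|_*^2 .
\]
Apply this to $f(a)=(Qg)(c(y,a))$, for which $\ip f{X-\mu}=\ip g{Qu_y}$, and average over a standard Gaussian vector $g\in\R^U$. The coordinate $(Qg)(d)$ has variance $Q_{dd}\le1$, so $\E\|Qg\|_\infty^2=O(\ell)$. Summing over $y$, we see that the left side of~\eqref{eq:Q} is
\[
\lesssim k+\sum_{d\in U}\Phi(\mu,\mu)(d)\,Q_{dd}.
\]
Colors with $\Phi(\mu,\mu)(d)\le2\lambda$ contribute at most $4\lambda N=4\eta^{1/2}k^2$. For any other color in $U$, the identity $R=\E\Phi(X,X)$ gives
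\[
\tfrac12\Phi(\mu,\mu)(d)\le\Phi(\mu,\mu)(d)-R(d)\le\sum_{c(a,a')=d}\Sigma^-_{aa'}
\le\Big(\Phi(\mu,\mu)(d)\sum_{c(a,a')=d}\frac{(\Sigma^-_{aa'})^2}{\mu(a)\mu(a')}\Big)^{1/2}.
\]
By Lemma~\ref{lem:measure}(e), these colors contribute $\lesssim k$ in total. This proves~\eqref{eq:Q}.

\medskip\noindent\emph{Step 5: A test computed from three samples.}
Put $\rho=\ell^{-8}$. Given $X$, let $\xi_1,\xi_2,\xi_3$ be independent $\rho$-samples of $X$, with noises $\zeta_i$. Define
\[
\omega=P\big(\Phi(\xi_1,\xi_2)-R\big),\qquad T(y)=\ip{\Phi(\delta_y,\xi_3)}{\omega}.
\]
All solutions share the same $R$, so $T$ is a function of the three samples alone. By $R=\Phi(X,X)$ and~\eqref{eq:P},
\[
\omega=\sum_{b\in X}(\zeta_1+\zeta_2)(b)\,Pw_b+P\Phi(\zeta_1,\zeta_2).
\]
Writing $G(y,b)=\ip{w_y}{Pw_b}=\ip{u_y}{Pu_b}$, we therefore have $T=S+T'$, where
\[
S(y)=\sum_{b\in X}(\zeta_1+\zeta_2)(b)\,G(y,b),\qquad
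T'(y)=\ip{Pw_y}{\Phi(\zeta_1,\zeta_2)}+\ip{\Phi(\delta_y,\zeta_3)}{\omega}.
\]

Let $\E_X$ denote expectation given $X$. By~\eqref{eq:var}, $\E_X\|\omega\|^2\lesssim k^2$ and
\[
\E_XT'(y)^2\lesssim\lambda k+\sum_{d\in U}\Phi(\delta_y,X)(d)\,\E_X\omega(d)^2 .
\]
On $U$ we have $\Phi(X,X)\le\lambda$ and $\Phi(Y,X)\le\eta N$. Hence
\begin{equation}\label{eq:Tprime}
\E_X\sum_{y\in X}T'(y)^2\lesssim\eta k^3,\qquad\E_X\sum_{y\in Y}T'(y)^2\lesssim\eta Nk^2 .
\end{equation}
Let $W_Y$ and $W_X$ be the matrices with columns $w_y$ for $y\in Y$ and $y\in X$, respectively. By~\eqref{eq:gram},
\[
\E_X\sum_{y\in Y}S(y)^2\lesssim\|W_Y^TPW_X\|_F^2\le\|W_Y^TW_Y\|_F\,\|W_X^TW_X\|_F\lesssim\eta^{1/2}Nk^2 .
\]

Put $\tau=\eta^{1/8}k$ and $L=\{y\in Y_0:|T(y)|>\tau\}$. The last two displays give $\E|L|\lesssim\eta^{1/4}N$, and so $\E\mu(L)\lesssim\eta^{1/4}k$. The entropy of the three samples is at most $3\log(k+1)+18\rho k\ell=O(k/\ell^7)$. Lemma~\ref{lem:measure}(d) now gives $\E|X\cap L|=O(k/\ell^4)$. With the first bound in~\eqref{eq:Tprime}, we obtain
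\begin{equation}\label{eq:few}
\E\,\#\{y\in X\cap Y_0:|S(y)|>2\tau\}=O(k/\ell^4).
\end{equation}

\medskip\noindent\emph{Step 6: The contradiction.}
Call $y\in X\cap Y_0$ \emph{good} if $X$ satisfies~\eqref{eq:conc} and
\[
\|Qu_y\|^2\le\eta^{1/4}k,\qquad\PP\big(|S(y)|>2\tau\mid X\big)\le1/200 .
\]
By~\eqref{eq:conc}, \eqref{eq:Q} and~\eqref{eq:few}, the expected number of good points is at least $z-O(k/\ell^4)\ge z/2$.

For good $y$, apply Lemma~\ref{lem:smallball} to $S(y)$, with index set $X\times\{1,2\}$ and $\Delta=2\tau$. It shows that the set $I_y=\{y\}\cup\{b\in X:|G(y,b)|>4\rho\tau\}$ satisfies
\[
|I_y|\le1/\rho,\qquad\Big|\sum_{b\in I_y}G(y,b)\Big|\le3\tau .
\]
Since $G(y,b)=\ip{u_y}{u_b}-\ip{Qu_y}{u_b}$, we also have $|G(y,b)-\bar G(y,b)|\lesssim\eta^{1/8}k$ for every $b\in X$. Put $h(y,b)=\PP(y\text{ is good and }b\in I_y)$. Taking expectations gives
\begin{equation}\label{eq:upper}
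\sum_{y,b}h(y,b)\,\bar G(y,b)\lesssim\eta^{1/8}k^2 .
\end{equation}
The weights $h(y,b)$ vanish unless $y\in Y_0$, and they satisfy
\[
h(y,y)\le\mu(y),\qquad\sum_yh(y,y)\ge z/2,\qquad\sum_bh(y,b)\le\mu(y)/\rho .
\]

We now bound the left side of~\eqref{eq:upper} from below. It equals $\sum_{a,a'}\Sigma_{aa'}K(a,a')$, where
\[
K(a,a')=\sum_{y,b}h(y,b)\,1[c(y,a)=c(b,a')\in U]\ge0 .
\]
For $a\in Y_0$ we have $\Sigma_{aa}\ge\mu(a)/2$. Keeping only the terms with $y=b$ and using~\eqref{eq:outside},
\begin{equation}\label{eq:diag}
\sum_{a\in Y_0}\Sigma_{aa}K(a,a)\ge\frac12\Big(\frac{z^2}2-\Big(\frac{2k}N\Big)^22\eta^{1/2}N^2\Big)\ge\frac{k^2}{5\ell^6}.
\end{equation}

It remains to bound the negative terms. By Lemma~\ref{lem:measure}(b), $\Sigma_{aa'}$ vanishes unless $a$ lies in $Y_1=\{a:\mu(a)\le1/\Lambda\}$. Expand $\sum_{a\in Y_1,\,a'}\mu(a)\mu(a')K(a,a')^2$ as a sum over two pairs $(y,b)$ and $(y',b')$.
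\begin{itemize}
\item If $y'\notin\{y,y^-\}$, then (A2) leaves at most two choices of $a$ for each $a'$. The sum over $a,a'$ is then at most $2k/\Lambda$. The total weight $h(y,b)h(y',b')$ of these terms is $\lesssim k^2$.
\item If $y'\in\{y,y^-\}$, the sum over $a,a'$ is at most $\eta^{1/2}k^2$ by~\eqref{eq:degree}. The total weight of these terms is $\lesssim k$.
\end{itemize}
So the expanded sum is $\lesssim\eta^{1/2}k^3$. By Cauchy--Schwarz and Lemma~\ref{lem:measure}(e),
\begin{equation}\label{eq:neg}
\sum_{a,a'}\Sigma^-_{aa'}K(a,a')\lesssim\eta^{1/4}k^2 .
\end{equation}
Together, \eqref{eq:upper}, \eqref{eq:diag} and~\eqref{eq:neg} give $k^2/(5\ell^6)\le2k^2/\ell^7$, which is false for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abstract}}

Let $\C$ be the family of all solutions, which we may assume non-empty. Take $\Omega'$ from Lemma~\ref{lem:thin}. Start with the container $\Omega'$ and the solutions inside it, and apply Proposition~\ref{prop:shrink} while the container has size at least $\Lambda k$. This is allowed, because no subset of $\Omega'$ of such a size is dense. The process stops after at most $21\ell$ steps, so $\Psi$ drops by at most $21k$.

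The last family has a container of size less than $\Lambda k$. Its value of $\Psi$ is therefore at most $k\log(e\Lambda)+k\log\Lambda$. Hence
\[
\log|\C|\le\log2+k\log(1/q)+22k+2k\log\Lambda=O(k\log\log k).
\]
Bounded values of $k$ are covered by enlarging $C$. \qed

\section{Binary signals with many solutions}\label{sec:lower}

\subsection{Higher dimensions}

Sets with few distances produce large homometric families by the pigeonhole principle. The argument is elementary, and we apply it to the lattice examples that go back to Erd\H{o}s~\cite{Erdos}.

\begin{lemma}\label{lem:pigeon}
Let $V\subset\R^n$ have $N$ points and $m$ distinct non-zero distances, and let $2\le k\le N$. Then
\[
E_n(k)\ge\binom Nk k^{-2m}N^{-n-1}.
\]
If $V$ lies on a sphere about the origin, the same bound holds for $B_n(k)$.
\end{lemma}

\begin{proof}
The $k$-subsets of $V$ have at most $k^{2m}$ distance multisets. A congruent copy of a set is determined by the image of an affine basis of its affine span. So each congruence class contains at most $N^{n+1}$ subsets of $V$. On a sphere about the origin, the distances determine~\eqref{eq:triples}.
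\end{proof}

\begin{proposition}\label{prop:high}
For fixed $n$, both $B_n(k)$ and $E_n(k)$ are at most $k^{O(k)}$. Moreover,
\[
B_n(k)\ge k^{(n/2-2-o(1))k}\quad(n\ge5),\qquad E_n(k)\ge k^{(n/2-1-o(1))k}\quad(n\ge3).
\]
\end{proposition}

\begin{proof}
The first paragraph of Section~\ref{sec:reduction} works in any fixed dimension, with $|\Omega|=k^{O(1)}$. This gives the upper bounds.

Let $r=\lfloor(k/\log k)^{1/2}\rfloor$. The grid $\{1,\dots,r\}^n$ has $m\le nr^2$ distances, so $k^{2m}=e^{O(k)}$. Some sphere about the origin contains at least $r^{n-2}/n$ of its points. Apply Lemma~\ref{lem:pigeon} to the grid and to this subset, and use $\binom Nk\ge(N/k)^k$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:pigeon} also shows that Theorem~\ref{thm:main} contains a nearly optimal distinct distances bound. Suppose that $N$ points in $S^2$ or $\R^2$ have $m$ distances, with $N$ large, and put $k=\lceil m\log N\rceil$. If $k\le N$, the lemma gives at least $(N/(e^6k))^k$ non-congruent homometric sets. Theorem~\ref{thm:main} then gives $N\le e^6k(\log N)^C$. Whether or not $k\le N$, it follows that $m\ge N/(\log N)^{O(1)}$.
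\end{remark}

\subsection{Signals supported on $S^1$}

In low dimensions our largest families come from the circle. The construction uses regular polygons, as do the classical examples of Patterson~\cite{Patterson}. It improves the lower bound of~\cite{SSL}, in which the exponent of $k$ is of order $1/\log\log k$.

\begin{proposition}\label{prop:circle}
As $k\to\infty$ through even integers, there are at least
\[
\exp\big(k^{(1-o(1))\log\log\log k/\log\log k}\big)
\]
non-equivalent homometric $k$-subsets of the circle. This is therefore a lower bound for $B_2(k)$, $B_3(k)$ and $E_2(k)$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$, and put $t=\lfloor\log k/\log\log\log k\rfloor$ and $s=\lfloor(1-\epsilon)\log k/\log\log k\rfloor$. Let $p_1<\dots<p_t$ be the first $t$ odd primes, and let $Z_i\subset\R/\Z$ be the subgroup of order $p_i$. For each $s$-subset $I$ of $\{1,\dots,t\}$, let $f_I$ be the convolution of the functions $1_{Z_i}$ for $i\in I$ and $\delta_0-\delta_{1/p_i}$ for $i\notin I$. It takes values in $\{0,\pm1\}$, and its support has even size.

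Write $f^*(a)=f(-a)$. If $I\ne I'$, then $f_I*f_{I'}^*=0$, since it has the factor $1_{Z_i}*(\delta_0-\delta_{-1/p_i})=0$ for $i\in I\setminus I'$. The supports have total size at most $4^tp_t^s=k^{1-\epsilon+o(1)}$. Translate the $f_I$ so that their supports, and the shifts of these by $1/2$, are pairwise disjoint.

For each choice of signs put $f=\sum_I\pm f_I$ and
\[
X=\tfrac12(\delta_0+\delta_{1/2})*(|f|+2\cdot1_V)+\tfrac12(\delta_0-\delta_{1/2})*f .
\]
Here $V$ is a fixed generic set, chosen so that $X$ has total mass $k$. Then $X$ is the indicator function of a $k$-set. Neither $|f|$ nor $f*f^*$ depends on the signs, and $(\delta_0+\delta_{1/2})*(\delta_0-\delta_{1/2})=0$. So $X*X^*$ does not depend on the signs.

We obtain $2^{\binom ts}$ homometric sets. They lie in a common set of at most $2k$ points, so each equivalence class contains at most $4k$ of them. Finally,
\[
\log\binom ts\ge s\log\frac ts=(1-\epsilon-o(1))\frac{\log k\,\log\log\log k}{\log\log k},
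\]
and $\epsilon$ was arbitrary.
\end{proof}

\begin{remark}
A large gap remains between Proposition~\ref{prop:circle} and Theorem~\ref{thm:main}, so the true growth of $B_3(k)$ is not determined here. We also do not know whether $B_4(k)=k^{o(k)}$. The lattice construction just fails on $S^3$, and the upper bound relies on two-dimensional geometry through (A1) and (A2).
\end{remark}

\end{document}
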